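# ANCHORED SIGNALS BEAT A BLIND GUESS ONLY BELOW BUDGET √n

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A memory selector must keep $B$ of $n$ facts, and it often learns their value only by adding a few facts to the empty set or deleting a few from the full set. Recent work shows that add-one and delete-one signals cannot identify the optimal set. Its witnesses have interactions among all $n$ facts and forfeit less than a $1/B$ fraction of the optimum. We determine how much value such signals can secure. Suppose the selector sees every addition and deletion of up to $r$ facts, and value is monotone with interactions of degree at most $d$, where $2r+2\le d\le B$. We find the minimax approximation ratio for all $n$ and $B$, up to constants depending only on $d$. For $B\ge\sqrt n$ it is $\Theta((B/n)^d)$, the ratio of a blind guess. For smaller budgets the signals gain a factor $(n/B^2)^r$ over guessing, down to a second transition at $B=n^{(r-1)/(2r-1)}$. At fixed budget the gain is $n^{1+(r-1)(1-1/r)^r}$. The impossibility is witnessed by a single observation that is consistent with all $\binom nB$ unique optima. A matching selector uses deletions only and runs in time $O(n^r\log n)$.

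## 1 INTRODUCTION

An agent with limited memory has to decide which facts to keep. The cheapest evidence comes from two anchors: start from nothing and add a fact, or start from everything and delete one. Theorem 1 of *The Unit of Memory Supervision Is the Set* (Anonymous, 2027) shows that this evidence does not determine the best set of $B$ facts. The $\binom nB$ monotone functions $|S|+\delta\,\mathbf 1[S=T]$, with $|T|=B$ and $0<\delta<1$, give the same signals and have different optima.

That theorem leaves the cost of the ambiguity open. Every $B$-set in its family earns at least a $B/(B+1)$ fraction of the optimum. The loss is easy to inflate if interactions are unrestricted, for instance with $\mathbf 1[S=T]+\mathbf 1[|S|>B]$. Both families, however, couple the whole pool at once, whereas a multi-hop question combines a few facts at a time. We therefore bound the interaction degree by $d$, let the selector add or delete up to $r$ facts, and ask what fraction of the optimum it can guarantee.

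**Non-identification survives bounded degree and higher-order signals.** Degree $2r+2$ suffices to hide all $\binom nB$ optima behind one observation and to cost the selector a $1-o(1)$ fraction of the optimum as $B/n\to0$. For add-one and delete-one signals, this is degree four.

**The minimax ratio has three regimes.** We prove matching bounds at every budget $B\ge d$. Above $\sqrt n$, the $\Theta(n^r)$ anchored values improve on a blind guess by at most a constant factor in the worst case (Section 3).

**Deletions alone attain the bound.** The optimal rate is reached by choosing a set from deletion effects and then replacing a random part of it (Section 4).

## 2 PROBLEM AND DEFINITIONS

Let $F$ be a pool of $n$ facts. Every value function has a unique Möbius expansion $V(S)=\sum_{J\subseteq S}\widehat V(J)$. Its *interaction degree* is the largest $|J|$ with $\widehat V(J)\ne0$. Let $\mathcal M_d$ be the class of monotone $V$ with $V(\varnothing)=0$ and degree at most $d$. Interactions may have either sign, so facts may be complements or substitutes.

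Write $\mathrm{OPT}=\max_{|S|=B}V(S)$. The *set regret* of a $B$-set $S$ is $G_B(S)=\mathrm{OPT}-V(S)$.

**Definition 1** (Anchored observation of order $r$). *The observation $\mathcal A_r(V)$ lists $V(S)$ for every $S$ with $|S|\le r$ or $|S|\ge n-r$. An order-$r$ selector is a randomized map from $\mathcal A_r(V)$ to a $B$-set $\hat S$.*

The case $r=1$ is the observation studied by Anonymous (2027).

**Definition 2** (Minimax ratio). *With the supremum taken over order-$r$ selectors,*
$$\rho_{r,d}(n,B)=\sup\ \inf_{V\in\mathcal M_d,\ \mathrm{OPT}>0}\ \frac{\mathbb E\,V(\hat S)}{\mathrm{OPT}}.$$

If $r\ge d$, the observation determines $V$, so we assume $1\le r<d$. Throughout,
$$\beta=B/n,\qquad N=n-B,\qquad m=d-r.$$
Constants, including those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $d$.

A *blind guess* is a uniformly random $B$-set. For $B\ge d$ its worst-case ratio on $\mathcal M_d$ is $\Theta(\beta^d)$. Lemma 2 gives the guarantee, and $V(S)=\binom{|S\cap T|}{d}$ with $|T|=B$ shows that it is tight.

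## 3 THE MINIMAX RATIO HAS THREE REGIMES

A simple witness suggests that each order of observation might be worth a factor $n/B$.

**Example 1** (Redundant evidence). Let $2r+1\le d\le B+r$. Hide a uniformly random $d$-set $X$ and put $V(S)=\mathbf 1[\,|S\cap X|\ge d-r\,]$. This function lies in $\mathcal M_d$. It equals $0$ on the small anchored sets and $1$ on the large ones, so the observation says nothing about $X$. Every selector has ratio at most $\binom dr\beta^{d-r}$.

The true gain over guessing can be far smaller than $(n/B)^r$. Define
$$
\Gamma_r(n,B)=\begin{cases}
1, & B\ge \sqrt n,\\[3pt]
\left(\dfrac{n}{B^2}\right)^{r}, & n^{\frac{r-1}{2r-1}}\le B\le\sqrt n,\\[9pt]
\dfrac nB\left(\dfrac{n^{r-1}}{B^{2r-1}}\right)^{(1-1/r)^r}, & B\le n^{\frac{r-1}{2r-1}},
\end{cases}
\qquad\qquad \rho^\star=\beta^d\,\Gamma_r(n,B).
$$

**Theorem 1** (Tight non-identification). *Let $r\ge1$, $d\ge2r+2$ and $r<B<n-r$.*

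1. ***(Ambiguity)*** *There are functions $V_T\in\mathcal M_d$, one for each $B$-set $T$, that share one observation $\mathcal A_r$ and such that $T$ is the unique budget-$B$ optimum of $V_T$, with $V_T(T)=1$. For uniform $T$, every order-$r$ selector is optimal with probability $1/\binom nB$.*

2. ***(Regret)*** *If $B\ge d$, the family can be chosen so that, for uniform $T$, every order-$r$ selector has $\mathbb E\,G_B\ge1-O(\rho^\star)$.*

3. ***(Matching selector)*** *If $B\ge d$, an order-$r$ selector using $O(n^r\log n)$ arithmetic operations and comparisons has $\mathbb E\,V(\hat S)\gtrsim\rho^\star\,\mathrm{OPT}$ for every $V\in\mathcal M_d$.*

*Hence $\rho_{r,d}(n,B)\asymp(B/n)^d\,\Gamma_r(n,B)$ for $B\ge d$.*

*Proof sketch.* We represent a witness by a polynomial in the fractions $x$ and $y$ of facts kept inside and outside $T$. A polynomial that is flat at $(0,0)$ and $(1,1)$ is invisible from both anchors. Adding a function of $|S|$ makes it monotone, but that addition also pays the selector. The task is to make the addition as small as possible.

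For large and intermediate budgets we use a polynomial that is flat along the whole diagonal $x=y$. For small budgets we use a chain of $r$ corrections at different scales, each covering the negative part of the next. Conversely, monotonicity forces a chain of inequalities at the same scales on every function on which our selector earns little. The complete proofs are in Appendices A–C. □

**Interpretation.** When $B\ge\sqrt n$, improving on a blind guess by more than a constant factor requires order $r\ge(d-1)/2$. At fixed $B$, the gain from order $r$ is $n^{1+(r-1)(1-1/r)^r}$. This is $n$, $n^{5/4}$ and $n^{43/27}$ for $r=1,2,3$, and the exponent is asymptotic to $r/\mathrm e$.

**Low degrees behave differently.** The same tools settle the case where the observation is one order short. They also complete the picture for add-one and delete-one signals.

**Proposition 1** (Boundary cases). *For $r<B\le n$ we have $\rho_{r,r+1}(n,B)\asymp\beta$. For $r=1$ and $2\le B\le n-2$,*
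$$
\rho_{1,d}(n,B)\asymp\begin{cases}\beta^{d-1}, & 2\le d\le\min\{3,B\},\\ \beta^{d-1}\,(\beta+1/B), & 4\le d\le B,\\ 1/\binom nB, & d>B.\end{cases}
$$

The proof is in Appendix D.

**Remark (what remains open).** For $r\ge2$, $r+2\le d\le2r+1$ and $B\ge d$, our arguments give only $\rho^\star\lesssim\rho_{r,d}\lesssim\beta^{d-r}$. We have not optimized the dependence of the constants on $d$, and we assume exact observations.

## 4 DELETIONS ALONE ATTAIN THE BOUND

For $J\subseteq F$, let
$$\Phi_J(p)=\sum_{K\supseteq J}\widehat V(K)\,p^{|K|-|J|}.$$
This is the mean interaction effect of $J$ when every other fact is present independently with probability $p$. The selector needs $\Phi_J$ near $p=\beta$, while deletions describe it near $p=1$.

Let $1\le|J|=b\le r$. Since $p^m$ and $(1-p)^{r+1-b}$ are coprime, there is a unique decomposition
$$\Phi_J(p)=p^mR_J(p)+(1-p)^{r+1-b}L_J(p),\qquad \deg R_J\le r-b,\quad\deg L_J<m. \tag{1}$$
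The polynomial $R_J$ depends only on the derivatives $\Phi_J^{(t)}(1)$ with $t\le r-b$. These are observable, because
$$\Phi_J^{(t)}(1)=t!\sum_{K\supseteq J,\ |K|=b+t}\ \sum_{K'\subseteq K}(-1)^{|K'|}V(F\setminus K').$$
Define the scores $s_t(J)=\beta^{m+t}\,\mathrm{coef}_t(R_J)$ for $0\le t\le r-b$, where $\mathrm{coef}_t$ is the coefficient of $p^t$.

**The selector.** If $B>n/2$, guess blindly. Otherwise guess blindly with probability $1/2$, and with the remaining probability do the following.

1. Among disjoint sets $I,U$ with $|I|<r$ and $|I|+|U|=B$, and integers $0\le t<r-|I|$, find a triple maximizing $\big|\sum_{f\in U}s_t(I\cup\{f\})\big|$.
2. Put $d'=d-|I|$ and $h=\lfloor|U|/d'\rfloor$. Draw $k$ uniformly from $\{0,h,\dots,d'h\}$.
3. Keep $I$, a uniform $k$-subset of $U$, and a uniform $(|U|-k)$-subset of $F\setminus(I\cup U)$.

All scores can be computed in $O(n^r)$ operations. For fixed $I$ and $t$, step 1 is a sort, so the total cost is $O(n^r\log n)$. When $r=1$, the rule takes the $B$ facts with the largest delete-one effects and replaces a random number of them by random facts.

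## 5 RELATED WORK

The closest result is Theorem 1 of Anonymous (2027), from which we take the anchored model and the plan of placing every $B$-set behind one observation. Downie et al. (2022) show that values of sets of size at most $r$ cannot guarantee a ratio above $r/B$ for monotone submodular functions. Balkanski et al. (2017) obtain an essentially tight ratio $n^{-1/4}$ for submodular maximization from samples. Neither treats bounded interaction degree with two anchors. Related impossibility results concern Shapley values and other attributions (Bilodeau et al., 2024; Wang et al., 2024; Tian et al., 2026). Sparse low-degree functions can be recovered from adaptive queries that need not be anchored (Erginbas et al., 2026). We know of no earlier matching bounds for anchored selection on $\mathcal M_d$, which up to normalization is the class of at most $d$-additive capacities (Grabisch, 1997).

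Several ingredients are classical. We use the multilinear extension (Owen, 1972) and symmetrization (Minsky & Papert, 1969). Linial & Nisan (1990) relate low-order observations to polynomial extrapolation. Hiding a partition behind a function that is flat near the diagonal is the idea of symmetry-gap arguments (Vondrák, 2013). Starting from high-degree items, as our selector does for $r=1$, is standard for dense subgraphs (Feige et al., 2001; Chlamtáč et al., 2016).

## 6 CONCLUSION

Anchored signals can lose almost all of the optimal value even when interactions involve only a few facts. For degree at least $2r+2$, their worst-case advantage over guessing is $\Theta(\Gamma_r(n,B))$. This advantage is polynomial for small budgets and constant once the budget reaches $\sqrt n$.

## REFERENCES

Anonymous. The unit of memory supervision is the set. Under review at ICLR, 2027.

E. Balkanski, A. Rubinstein, and Y. Singer. The limitations of optimization from samples. In *STOC*, 2017. arXiv:1512.06238.

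B. Bilodeau, N. Jaques, P. W. Koh, and B. Kim. Impossibility theorems for feature attribution. *PNAS*, 2024.

E. Chlamtáč, M. Dinitz, C. Konrad, G. Kortsarz, and G. Rabanca. The densest $k$-subhypergraph problem. arXiv:1605.04284, 2016.

A. Downie, B. Gharesifard, and S. L. Smith. Submodular maximization with limited function access. arXiv:2201.00724, 2022.

Y. E. Erginbas, J. S. Kang, E. Polito, and K. Ramchandran. Adaptive sparse Möbius transforms for learning polynomials. arXiv:2602.06246, 2026.

U. Feige, G. Kortsarz, and D. Peleg. The dense $k$-subgraph problem. *Algorithmica*, 2001.

M. Grabisch. $k$-order additive discrete fuzzy measures and their representation. *Fuzzy Sets and Systems*, 1997.

N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.

M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

G. Owen. Multilinear extensions of games. *Management Science*, 1972.

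X. Tian, J. Fan, R. H. L. Sim, Z. Wang, N. F. Chen, and B. K. H. Low. Is Data Shapley not better than random in data selection? Ask NASH. arXiv:2605.10684, 2026.

J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 2013.

J. T. Wang, T. Yang, J. Zou, Y. Kwon, and R. Jia. Rethinking data Shapley for data selection tasks: Misleads and merits. In *ICML*, 2024.

## A POLYNOMIAL TOOLS

### A.1 Profiles and lifts

Write $(k)_u=k(k-1)\cdots(k-u+1)$. Fix integers $1\le d'\le d$ and $B',N'\ge d'$. The *lift* of a polynomial $P=\sum a_{u,i}x^uy^i$ of degree at most $d'$ is
$$[P](k,l)=\sum_{u,i}a_{u,i}\frac{(k)_u\,(l)_i}{(B')_u\,(N')_i}.$$
Lifting is a linear bijection on polynomials of degree at most $d'$.

Take two disjoint blocks of sizes $B'$ and $N'$, and a set with $k$ facts in the first and $l$ in the second. Then $[x^uy^i](k,l)$ is the probability that the set contains both a random $u$-subset of the first block and a random $i$-subset of the second. Inclusion–exclusion gives
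$$[(1-x)^u(1-y)^i](k,l)=[x^uy^i](B'-k,N'-l). \tag{2}$$

The *profile* of a set function $W$ on the two blocks is the polynomial $g$ whose $x^uy^i$-coefficient is the sum of $\widehat W(J)$ over sets $J$ with $u$ facts in the first block and $i$ in the second. The value $g(x,y)$ is the mean of $W$ when facts in the two blocks are kept independently with probabilities $x$ and $y$. The value $[g](k,l)$ is the mean of $W$ over sets with counts $(k,l)$.

**Lemma 1** (Interpolation). *Let $h=\lfloor B'/d'\rfloor$. If $|[P](sh,th)|\le A$ for all integers $s,t\ge0$ with $s+t\le d'$, then $|a_{u,i}|\lesssim A\,(N'/B')^i$.*

*Proof.* A polynomial of degree at most $d'$ in $(s,t)$ is determined by its values on this fixed triangular grid. So the coefficient of $k^ul^i$ in $[P]$ is $O(Ah^{-u-i})$. The coefficient of $(k)_u(l)_i$ is a bounded combination of ordinary coefficients of degree at least $u+i$, so it obeys the same bound. Multiply by $(B')_u(N')_i$ and use $h\asymp B'$. □

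**Lemma 2** (Blind guess). *Let $B\ge d$ and $V\in\mathcal M_d$, and let $A_0$ be the mean of $V$ over $B$-sets. Then $V(F)\lesssim A_0\beta^{-d}$. Moreover, for any partition of $F$ into two blocks, the profile of $V$ has coefficients $|a_{u,i}|\lesssim A_0\beta^{-u-i}$.*

*Proof.* Write $\Phi_\varnothing(y)=\sum_i\phi_iy^i$. The mean of $V$ over $l$-sets is $\sum_i\phi_i(l)_i/(n)_i$, and it lies in $[0,A_0]$ for $l\le B$. Lemma 1 with $B'=B$ and $N'=n$ gives $|\phi_i|\lesssim A_0\beta^{-i}$. This bounds $V(F)=\Phi_\varnothing(1)$.

By monotonicity, any profile satisfies $0\le g\le\Phi_\varnothing(\beta)\lesssim A_0$ on $[0,\beta]^2$. Rescaling to the unit square and using equivalence of norms bounds its coefficients. □

### A.2 The scales

Suppose $B\le\sqrt n$. Put $q=1-1/r$, $\xi=\min\{1,B\beta^q\}$ and
$$y_j=\xi^{\,q^{j-1}}/B\qquad(1\le j\le r),$$
so that $y_1=\min\{1/B,\beta^q\}$. Summing the geometric series gives $B^jy_1\cdots y_j=\xi^{r(1-q^j)}$. Also $(B\beta^q)^r=B^{2r-1}/n^{r-1}$. It follows that
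$$\beta\le y_1\le\dots\le y_r\le1/B,\qquad \rho^\star=\beta^m\,y_1\cdots y_r, \tag{3}$$
$$B^{j-1}\,y_1\cdots y_{j-1}\;y_j^{\,r}=(\xi/B)^r\le\beta^{r-1}. \tag{4}$$
Equality holds in (4) when $B\le n^{(r-1)/(2r-1)}$.

## B THE WITNESSES: PROOF OF PARTS 1 AND 2

For part 1, take
$$M|S|+|S\cap T|\prod_{j=1}^r(|S|-j)(n-j-|S|),$$
with $M=M(n,r)$ large enough to make the function monotone. Its degree is at most $2r+1$, and its anchored values do not depend on $T$. The product is positive at $|S|=B$, so $T$ is the unique optimum. Dividing by the common optimal value gives the family. The output of any selector is independent of $T$, which gives the success probability.

Part 2 is vacuous when $\beta$ exceeds a constant. For the rest of this appendix we assume $B\ge d$ and $\beta\le\beta_0$, where $\beta_0\le1/2$ is a small constant.

### B.1 From a polynomial to a family

Lifts now use block sizes $B$ and $N$. At a grid point $(k,l)$, write $\bar x=k/B$ and $\bar y=l/N$. The *increments* of $P$ are
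$$\Delta_xP=B\big([P](k+1,l)-[P](k,l)\big),\qquad\Delta_yP=N\big([P](k,l+1)-[P](k,l)\big),$$
defined for $k<B$ and $l<N$ respectively. For monomials,
$$\Delta_x(x^uy^i)\asymp\frac{(k)_{u-1}(l)_i}{B^{u-1}N^i}\quad(u\ge1),\qquad\Delta_y(x^uy^i)\asymp\frac{(k)_u(l)_{i-1}}{B^uN^{i-1}}\quad(i\ge1), \tag{5}$$
and the increment in an absent variable is zero. We use freely that $(k)_{u+t}\le(k)_u\,k^t$, and that $(k)_u\asymp k^u$ for $k\ge u$.

Given $\varrho>0$, put $\sigma=\varrho\,(1+\bar y/\beta)^{d-1}$. Call $P$ *tame* if $\Delta_xP\ge-O(\sigma)$ and $\Delta_yP\ge-O(\sigma/\beta)$ at every grid point. By (5), for $u+i\le d$,
$$a\,x^uy^i\ \text{ is tame if }\ a\ge0\ \text{ or }\ |a|\lesssim\varrho\beta^{-i}. \tag{6}$$

**Lemma 3** (Planting). *Let $r<d\le B$, and let $P=\sum a_{u,i}x^uy^i$ have degree at most $d$. Assume that:*

- *(a) all partial derivatives of $P$ of order $0,\dots,r$ vanish at $(0,0)$ and at $(1,1)$;*
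- *(b) $P$ is tame;*
- *(c) $|a_{u,i}|\lesssim\min\{1,\varrho\beta^{-u-i}\}$;*
- *(d) $a_{u,0}\ge0$ for all $u$, and $a_{d,0}\gtrsim1$.*

*If $\beta_0$ is small enough, there is a family as in part 1 of Theorem 1 on which every order-$r$ selector has expected value $O(\varrho)$ for uniform $T$.*

*Proof.* Put
$$W_T(S)=[P]\big(|S\cap T|,|S\setminus T|\big)+C\varrho\big((1+|S|/B)^d-1\big).$$
This function has degree at most $d$. By (a) and (2), the first term vanishes on all anchored sets. So $W_T(\varnothing)=0$, and the observation does not depend on $T$.

*Monotonicity.* By (b) and $\beta N\ge B/2$, adding a fact lowers the first term by at most $O(\sigma/B)$. Since $|S|/B\ge\bar y/(2\beta)$, it raises the second term by $\Omega(C\sigma/B)$. A large constant $C$ therefore makes $W_T$ monotone.

*Optimum.* Let $k+l=B$ with $l\ge1$. By (d),
$$[P](B,0)-[P](k,0)\ge a_{d,0}\big(1-(k)_d/(B)_d\big)\gtrsim l/B.$$
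By (c), $|[P](k,l)-[P](k,0)|\lesssim l/N\le2\beta l/B$. So $T$ is the unique optimum when $\beta_0$ is small. Also $W_T(T)\gtrsim1$.

*Expected value.* Fix a $B$-set $S$ and draw $T$ uniformly. Counting ordered tuples of distinct facts in $S$ gives
$$\mathbb E\,[x^uy^i]\big(|S\cap T|,|S\setminus T|\big)=(B)_{u+i}/(n)_{u+i}\le\beta^{u+i}.$$
By (c), $\mathbb E\,W_T(S)\lesssim\varrho$. The selector's output is independent of $T$, so $V_T=W_T/W_T(T)$ has all the required properties. □

It remains to construct such a $P$ with $\varrho=\rho^\star$.

### B.2 Budgets $B\ge n^{(r-1)/(2r-1)}$

In this range $\rho^\star=\max\{\beta^d,\beta^mB^{-r}\}$. Since $d\ge2r+2$, we may define the polynomial
$$H(x,y)=\int_y^x(t-y)^{2r}\,t^{\,d-2r-2}\,\big(t+(2r+1)y\big)\,dt.$$
It is homogeneous of degree $d$ and divisible by $(x-y)^{2r+1}$, and $H(x,0)=x^d/d$.

On the nonnegative quadrant, $\partial_xH\ge0$. Since $\partial_yH(1,0)=1/(d-1)>0$, homogeneity gives $\partial_yH\ge0$ on a cone $y\le cx$. Outside that cone, $|\partial_yH|\lesssim y^{d-1}$.

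**Passing to the grid.** Define $\tilde H$ by $[\tilde H](k,l)=H(k/B,l/N)$. Then
$$\Delta_x\tilde H\ge0,\qquad\Delta_y\tilde H\ge-O\big((\bar y+1/N)^{d-1}\big).$$
As $1/N\le\beta$ and $\rho^\star\ge\beta^d$, the polynomial $\tilde H$ is tame.

In terms of Stirling numbers of the second kind,
$$(k/B)^u=\sum_{v\le u}\genfrac\{\}{0pt}{}{u}{v}\frac{(B)_v}{B^u}\,[x^v].$$
The coefficient of $[x^v]$ is nonnegative, is $O(B^{v-u})$, and is zero if $v=0<u$. The same holds in the second variable, since $N\ge B$. This has three consequences.

- The coefficients of $\tilde H$ of total degree $\nu$ are $O(B^{\nu-d})$.
- The polynomial $\tilde H(x,0)$ has nonnegative coefficients, and its coefficient of $x^d$ is $\Omega(1)$.
- The Taylor coefficients of $\tilde H$ at $(1,1)$ of order $\nu\le r$ are $O(B^{\nu-2r-1})$. To see this, expand $H$ in $1-x$ and $1-y$, where every term has degree at least $2r+1$, and apply the same identity together with (2).

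**Flattening at the empty set.** Split $\tilde H=\tilde H_{<m}+\tilde H_{\ge m}$ by total degree, and put
$$Q=\tilde H_{\ge m}+C_1B^{-r}(x+y)^m.$$
We claim that $Q$ is tame for a large constant $C_1$. Let
$$z=\bar x+\bar y,\qquad Z=\sum_{u+i=m-1}\frac{(k)_u(l)_i}{B^uN^i}.$$
By (5), both increments of $(x+y)^m$ are $\asymp Z$.

Suppose first that $z\le2d/B$. A monomial of degree $\nu\ge m$ has increments $O(Zz^{\nu-m})$, so $\tilde H_{\ge m}$ has increments $O(B^{-r}Z)$. For large $C_1$, the increments of $Q$ are nonnegative.

Suppose next that $z>2d/B$. The count corresponding to the larger of $\bar x$ and $\bar y$ then exceeds $d$, so $Z\gtrsim z^{m-1}$. The increments of $\tilde H_{<m}$ are
$$O\Big(\sum_{1\le\nu<m}B^{\nu-d}z^{\nu-1}\Big)=O(B^{-r}z^{m-1}).$$
For large $C_1$, the increments of $Q$ are at least those of $\tilde H$. This proves the claim.

**Flattening at the full set.** The coefficients of $\tilde H_{<m}$ are $O(B^{-r-1})$. Together with the third consequence above, this shows that the Taylor coefficients of $Q$ at $(1,1)$ of order at most $r$ are $O(B^{-r})$.

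Let $E$ be the degree-$r$ Taylor polynomial of $Q/y^m$ at $(1,1)$. Its coefficients are $O(B^{-r})$. Set
$$P=Q-y^mE.$$
We check the conditions of Lemma 3.

- Every monomial of $P$ has degree between $m>r$ and $d$. With the choice of $E$, this gives (a).
- Since $B^{-r}\le\rho^\star\beta^{-m}$, the term $-y^mE$ is tame by (6). This gives (b).
- The coefficients of degree $\nu\in[m,d]$ are $O(B^{\nu-d})$. The quantity $B^{\nu-d}\beta^\nu$ is geometric in $\nu$ and is at most $\rho^\star$ at both endpoints. This gives (c).
- Condition (d) holds because $P(x,0)=Q(x,0)$.

### B.3 Budgets $B<n^{(r-1)/(2r-1)}$

In this range $r\ge2$, $m\ge r+2\ge4$ and $\rho^\star\ge\beta^{d-1}$. Put $\lambda_j=y_{j+1}\cdots y_r$ for $0\le j\le r$. By (3),
$$\rho^\star\beta^{-m}=\lambda_0\le\lambda_1\le\dots\le\lambda_r=1,\qquad\lambda_j\le\min\{B^{j-r},\ \rho^\star\beta^{-m-j}\}. \tag{7}$$
Let $P_0=x^d+x^{d-1}y$ and
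$$P=P_0-\sum_{b=0}^r\frac{(\partial_x^bP_0)(y,y)}{b!}(x-y)^b+\sum_{j=0}^{r-1}\lambda_j\,(x-y)^{j+1}\,y^{m-1}(1-y)^{r-j}.$$
The first two terms together are homogeneous of degree $d$ and divisible by $(x-y)^{r+1}$. Each term of the last sum contains $r+1$ factors that vanish at $(1,1)$, and has no monomial of degree below $m$. So (a) holds.

The difference $P-P_0$ has the following properties.

- Every monomial has $x$-degree at most $r$ and $y$-degree at least $m-1$.
- The terms of $y$-degree exactly $m-1$ are $\lambda_{u-1}x^uy^{m-1}$ for $1\le u\le r$.
- Every coefficient of total degree $m+j$ is $O(\lambda_j)$.

With (7), these give (c) and (d). We verify tameness in two cases.

**Case $k\ge d$.** Both increments of $P_0$ are $\Omega(\bar x^{d-1})$. By (7), $\lambda_j\le\bar x^{r-j}$, so the increments of $P-P_0$ are $O(\bar y(\bar x+\bar y)^{d-2})$. If $\bar y\le c\bar x$ for a small constant $c$, the increments of $P$ are nonnegative. Otherwise they are at least $-O(\bar y^{d-1})$, and $\bar y^{d-1}\le\sigma$ because $\rho^\star\ge\beta^{d-1}$.

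**Case $k<d$.** Now $\bar x\lesssim1/B$. By (6) and (7), both $P_0$ and the terms free of $x$ are tame. For $1\le u\le r$, the terms of $P-P_0$ of $x$-degree $u$ form a polynomial
$$P_u=\lambda_{u-1}\,x^uy^{m-1}\Big(1+\sum_{t=1}^{r+1-u}\theta_{u,t}\,(y/y_u)^t\Big).$$
Here $\theta_{u,t}=O(1)$, because $\lambda_{u-1+t}\le\lambda_{u-1}y_u^{-t}$.

By (5), each increment of $x^uy^{m-1+t}$ is at most $O(\bar y^t)$ times the corresponding increment of $x^uy^{m-1}$. Thus $P_u$ has nonnegative increments when $\bar y\le cy_u$, for a small constant $c$. When $\bar y>cy_u$, equality in (4) gives
$$|\Delta_xP_u|\lesssim B^{1-u}\lambda_{u-1}\,y_u^{-r}\,\bar y^{\,d-1}=\lambda_0\,\beta^{1-r}\,\bar y^{\,d-1}=\rho^\star(\bar y/\beta)^{d-1}\le\sigma.$$
The bound for $|\Delta_yP_u|$ carries one more factor $\bar x/\bar y\lesssim1/y_u\le1/\beta$. So (b) holds, and Lemma 3 completes the proof of part 2. □

## C THE SELECTOR: PROOF OF PART 3

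This appendix needs only $r<d\le B$. Let $A$ be the expected value of the selector, so that $A_0\le2A$. For $B\ge\sqrt n$, Lemma 2 already proves the claim. It also handles $A=0$, so we assume $A>0$.

Let $T$ be an optimal set, and let $g=\sum a_{u,i}x^uy^i$ be the profile of $V$ on the blocks $(T,F\setminus T)$. Define $g_b$ and $c_{b,i}$ by
$$g_b(p)=\sum_{J\subseteq T,\ |J|=b}\Phi_J(p)=\frac{(\partial_x^bg)(p,p)}{b!}=\sum_ic_{b,i}\,p^i.$$
Taylor's formula gives $g(x,y)=\sum_b(x-y)^bg_b(y)$. Hence
$$c_{b,i}=\sum_{u\ge b}\binom ub a_{u,\,b+i-u},\qquad a_{u,i}=\sum_{b\ge u}(-1)^{b-u}\binom bu c_{b,\,u+i-b}. \tag{8}$$

### C.1 What the scores certify

**Lemma 4** (Certificate). *If $B\le n/2$, $1\le b\le r$ and $m\le i\le d-b$, then*
$$|c_{b,i}|\lesssim AB^{b-1}\beta^{-i}+\max_{i'<m}|c_{b,i'}|.$$

*Proof.* For fixed $b$, the decomposition (1) is linear and applies to any polynomial $\Phi$ of degree at most $d-b$. Its part $L$ depends only on the coefficients of $\Phi$ below degree $m$. Therefore
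$$\big|\mathrm{coef}_t(R)-\mathrm{coef}_{m+t}(\Phi)\big|\lesssim\max_{i'<m}|\mathrm{coef}_{i'}(\Phi)|. \tag{9}$$

Let $(I,U,t)$ be the triple chosen in step 1, and let $\Psi$ be the maximum it attains. We first show that $\Psi\lesssim A$. For $S\subseteq F\setminus I$, put
$$V^I(S)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}V(S\cup I')=\sum_{K\subseteq S}\widehat V(I\cup K).$$
This function has degree at most $d'=d-|I|\le|U|$. Monotonicity gives $|V^I(S)|\le2^rV(S\cup I)$.

Let $g^I$ be the profile of $V^I$ on the blocks $U$ and $F\setminus(I\cup U)$. Consider a grid point $(k,l)$ of Lemma 1 with $B'=|U|$ and $N'=N$. The selector draws this $k$ with constant probability, and then keeps $|U|-k\ge l$ outside facts. By monotonicity, $|[g^I](k,l)|\lesssim A$. Since $|U|\asymp B$, Lemma 1 shows that the $x^uy^\nu$-coefficient of $g^I$ is $O(A\beta^{-\nu})$.

Consequently $\sum_{f\in U}\Phi_{I\cup\{f\}}(p)=(\partial_xg^I)(p,p)$ has $p^\nu$-coefficient $O(A\beta^{-\nu})$. By (9), $\Psi\lesssim A$.

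Now compare with $T$. Maximality of $\Psi$ gives
$$b\,\Big|\sum_{J\subseteq T,\,|J|=b}s_{i-m}(J)\Big|\le\sum_{I'\subseteq T,\,|I'|=b-1}\Big|\sum_{f\in T\setminus I'}s_{i-m}(I'\cup\{f\})\Big|\le B^{b-1}\Psi.$$
Applying (9) to $g_b$ proves the lemma. □

### C.2 What monotonicity adds

From now on $B\le\sqrt n$, so $B\beta\le1$. For $1-m\le j\le r$, define the nondecreasing sequence
$$\mu_j=\max\{|a_{u,i}|:\ i\le m,\ u+i\le m+j\}.$$
Lemma 2 gives $\mu_j\lesssim A\beta^{-m-j}$. Since $\mathrm{OPT}=g(1,0)\le d\mu_r$, our goal is to bound $\mu_r$.

Let $b\ge1$. For $i\le m$, (8) gives $|c_{b,i}|\lesssim\mu_{b+i-m}$. For $i\ge m$, Lemma 4 then gives
$$|c_{b,i}|\lesssim\mu_{b-1}+AB^{b-1}\beta^{-i}. \tag{10}$$
Substituting both bounds into the second identity of (8), and using $B\beta\le1$, we obtain
$$|a_{u,i}|\lesssim\mu_{u+i-m}+AB^{u-1}\beta^{-i}\qquad(u\ge1). \tag{11}$$

**Lemma 5** (One step of the chain). *There is a constant $C_0\ge1$ such that $\mu_j\le C_0\,\mathcal E_j(y)$ for all $1\le j\le r$ and $0<y\le1/B$, where*
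$$\mathcal E_j(y)=By\,\mu_j+\sum_{\substack{1-m\le j'\le r\\ j'\ne j}}\mu_{j'}\,y^{j'-j}+AB^{j-1}y^{-m}(1+y/\beta)^{d-1}.$$

*Proof.* Keep a uniform $u$-subset of $T$, and keep each outside fact independently with probability $y$. The mean value is $\sum_{v,i}a_{v,i}\,y^i\,(u)_v/(B)_v$, and it is nondecreasing in $u$. So for $1\le u\le d$,
$$\sum_{v=1}^u\omega_v\sum_ia_{v,i}\,y^i\ge0,\qquad\omega_v=\frac{v\,(u-1)_{v-1}}{(B)_v}\asymp B^{-v}.$$
Fix $u$ with $j\le u\le m+j$, and put $i_0=m+j-u$. Isolating one term gives
$$-a_{u,i_0}\lesssim\sum_{\substack{1\le v\le u,\ i\ge 0\\ (v,i)\ne(u,i_0)}}|a_{v,i}|\,B^{u-v}y^{i-i_0}.$$
Apply (11) to each term, and write $j'=v+i-m$.

The first part of (11) contributes $\mu_{j'}(By)^{u-v}y^{j'-j}$. This is at most $\mu_{j'}y^{j'-j}$. If $j'=j$, then $v<u$, so it is at most $By\,\mu_j$.

The second part of (11) contributes $AB^{j-1}(By)^{u-j}y^{-m}(y/\beta)^i$, where $i\le d-1$. This is at most the last term of $\mathcal E_j(y)$. Hence
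$$a_{u,\,m+j-u}\ge-O(\mathcal E_j(y))\qquad(j\le u\le m+j).$$

A positive combination of these same coefficients is small. By (8) and (10),
$$\Big|\sum_{u=j}^{m+j}\binom uj a_{u,\,m+j-u}\Big|=|c_{j,m}|\lesssim\mu_{j-1}+AB^{j-1}\beta^{-m}\le\mathcal E_j(y),$$
where the last step uses $y\le1$ and $m\le d-1$. So each of them is $O(\mathcal E_j(y))$ in absolute value. The other coefficients in the definition of $\mu_j$ are at most $\mu_{j-1}\le\mathcal E_j(y)$. □

### C.3 Closing the chain

Let $\kappa=2dC_0$. Put $\eta_j=\kappa^{-2(r+1-j)}y_j$ for $1\le j\le r$, and $\eta_j=\eta_1$ for $j\le0$. The sequence $\eta_j$ is nondecreasing, and $\eta_{j+1}\ge\kappa^2\eta_j$ for $1\le j<r$. Define weights for $1-m\le j\le r$ by
$$w_0=A\beta^{-m},\qquad w_j=w_{j-1}/\eta_j.$$
Let $M=\max_j\mu_j/w_j$, attained at an index $j$. We show that $M\lesssim1$.

If $j\le0$, then $w_j=w_0\eta_1^{-j}\gtrsim A\beta^{-m-j}$, because $\eta_1\gtrsim\beta$. Lemma 2 gives $M\lesssim1$.

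If $j\ge1$, apply Lemma 5 at $y=\kappa\eta_j$, where $By\le1/\kappa$. For $j'\ne j$,
$$\frac{w_{j'}\,y^{j'-j}}{w_j}=\begin{cases}\prod_{j'<t\le j}(\eta_t/y), & j'<j,\\[3pt] \prod_{j<t\le j'}(y/\eta_t), & j'>j.\end{cases}$$
Every factor is at most $1/\kappa$. There are $d$ indices in all, so the first two terms of $\mathcal E_j(y)$ sum to at most $dMw_j/\kappa$.

Since $y\asymp y_j\ge\beta$, the last term of $\mathcal E_j(y)$ is at most a constant times
$$AB^{j-1}y_j^{\,r-1}\beta^{1-d}\le\frac{A\beta^{-m}}{y_1\cdots y_j}\le w_j,$$
where the first inequality is (4). Lemma 5 now reads $Mw_j\le\tfrac12Mw_j+O(w_j)$, so $M\lesssim1$.

Finally, by (3),
$$\mathrm{OPT}\le d\mu_r\lesssim w_r\asymp\frac{A\beta^{-m}}{y_1\cdots y_r}=\frac A{\rho^\star}.$$
This completes the proof of Theorem 1. □

## D BOUNDARY CASES: PROOF OF PROPOSITION 1

**A general upper bound.** For any $r<d\le B$, the polynomial
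$$P=x^d-\sum_{b=0}^r\binom db(x-y)^by^{d-b}$$
is homogeneous of degree $d$ and divisible by $(x-y)^{r+1}$. Every monomial other than $x^d$ has $y$-degree at least $m$ and a bounded coefficient. By (6), Lemma 3 applies with $\varrho=\beta^m$. Thus $\rho_{r,d}\lesssim\beta^{d-r}$, a bound that is trivial for $\beta>\beta_0$.

In the next two lower bounds we may assume $B\le n/2$, since otherwise a blind guess suffices.

**Degree $d=r+1$.** Here $m=1$. Modify step 1 of the selector to take $I=\varnothing$ and, by exhaustive search, a $B$-set $U$ maximizing
$$\Psi(U)=\sum_{J\subseteq U,\ 1\le|J|\le r}R_J(0).$$
As in Lemma 4, the profile of $V$ on $(U,F\setminus U)$ has $x^uy^i$-coefficient $O(A\beta^{-i})$. Applying (8) and (9) to that profile gives $\Psi(U)\lesssim A/\beta$. Hence $\Psi(T)\le O(A/\beta)$.

By (1), $g_b=pR_b+(1-p)^{d-b}L_b$ for $1\le b\le r$, where each $L_b$ is a constant and $\sum_bR_b(0)=\Psi(T)$. The same form holds for $b=d$ with $R_d=0$. Then $\mathrm{OPT}=g(1,0)=\sum_{b\ge1}L_b$, and monotonicity gives
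$$0\le\partial_yg(1,0)=\sum_{b\ge 0}\big(g_b'(0)-b\,g_b(0)\big)=g_0'(0)+\Psi(T)-d\cdot\mathrm{OPT}.$$
Lemma 2 gives $|g_0'(0)|\lesssim A/\beta$. Therefore $\mathrm{OPT}\lesssim A/\beta$. This also covers $r=1$, $d=2$.

**Order $r=1$ and degree $d=3$.** Use the selector of Section 4, and put $\varepsilon=A\beta^{-2}$. By Lemma 2, the coefficients of $g$ of degree at most two are $O(\varepsilon)$. By Lemma 4,
$$c_{1,2}=a_{1,2}+2a_{2,1}+3a_{3,0}=O(\varepsilon).$$
The inequalities $\partial_xg(0,1)\ge0$ and $\partial_yg(1,0)\ge0$ give $a_{1,2}\ge-O(\varepsilon)$ and $a_{2,1}\ge-O(\varepsilon)$. So $a_{3,0}\le O(\varepsilon)$, and $\mathrm{OPT}=g(1,0)\lesssim A\beta^{-2}$.

**The remaining cases with $r=1$.** For $4\le d\le B$ the claim is Theorem 1. For $d>B$, take Example 1 with a hidden set of $B+1$ facts. A fixed $B$-set then has value $1$ with probability $(B+1)/\binom nB\le d/\binom nB$, and value $0$ otherwise. A blind guess always has ratio at least $1/\binom nB$. □
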